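\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\renewcommand{\S}{\mathcal S}
\newcommand{\E}{\mathcal E}
\newcommand{\rel}{\mathcal R}
\newcommand{\QP}{\mathcal{BQP}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}

\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of a Convex Hull Theorem for Linear Programs with
Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia, Linderoth, and Zhu derive cutting-planes for linear programs with
complementarity constraints from a bilinear set, whose convex hull they show to
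be a section of a bipartite boolean quadric polytope. We prove their theorem, in
full generality and from the definitions, in two paragraphs. The argument needs
no analysis of extreme points, no case distinction, and no iteration. It also
shows that the convex hull is affinely isomorphic to a face of a boolean quadric
polytope with half as many product variables.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{linear program with complementarity constraints} is a problem
\begin{equation}
\label{LPCC}
\tag{LPCC}
\begin{split}
\text{maximize} \quad & \bm a^{\mathsf T}\bm x+\bm b^{\mathsf T}\bm y\\
\text{subject to} \quad & A\bm x+B\bm y\le \bm d,\quad 0\le \bm y\le \one,\\
& y_i\, y_j=0 \quad \forall \{i,j\}\in E,
\end{split}
\end{equation}
in the variables $\bm x\in\R^p$ and $\bm y\in\R^n$, where $G=([n],E)$ is a
simple graph called the \emph{conflict graph}. Let $P$ be the polyhedron given by
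the linear constraints alone, and let $P^\perp$ be the set of feasible points.

Del Pia et al.\ \cite{DLZ} build an extended relaxation of $P^\perp$ from a
partition $\T$ of a vertex cover of $G$. Their construction carries over to
arbitrary conflict graphs the relaxation of Nguyen et al.\ \cite{NRT}, which in
turn adapts the reformulation-linearization technique of Sherali and Adams
\cite{SA}. To tighten it, they isolate a bilinear set $\S_\T$. Their main
polyhedral result \cite[Theorem~3]{DLZ} states that $\conv(\S_\T)$ is cut out of
the \emph{boolean quadric polytope} of a complete bipartite graph, in the sense
of Padberg \cite{Padberg}, by equations already present in the relaxation. The
difficulty is that some of these equations do not define faces of that polytope.

The only earlier proof that we know is the one in \cite{DLZ}, which has two
stages. First, two perturbation arguments show that the extreme points of $\S_\T$
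are binary \cite[Proposition~4]{DLZ}. Second, a convex combination of binary
points is repaired, one member of $\T$ at a time: the points are sorted into three
classes, two of the classes are modified, and two balance identities are derived
to show that the modifications cancel. In this paper we remove the first stage,
whose conclusion becomes a corollary. We replace the second by the remark that
the non-facial equations express half of the auxiliary variables in terms of the
remaining variables, so that this half never has to be tracked. The binary points
that we obtain are those at which the procedure of \cite{DLZ} ends; what we
contribute is a shorter reason why they work.

The tools that we use are standard. Convexifying products of distinct variables
over the unit box gives the boolean quadric polytope; see Burer and Letchford
\cite{BL}, and B\"armann et al.\ \cite[Section~2]{BMS} for a bipartite variant with
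multiple-choice constraints. We include the folklore proof by independent
rounding. That complementing a binary variable acts affinely on its products is
the basis of switching \cite{Padberg}, and eliminating complemented coordinates is
customary in the study of Bell inequalities; see Avis et al.\ \cite{AII}. Facial
constraints are handled as in the work of Balas \cite{Balas}. None of these
results is assumed in our proofs.

Section~\ref{sec:relax} recalls the relaxation and, for completeness, reproves
the two other theorems of \cite{DLZ}. Section~\ref{sec:hull} contains the main
theorem and its proof. Section~\ref{sec:conclusion} closes the paper.

\textit{Notation.}
We write $[n]:=\{1,\dots,n\}$. Bold letters are vectors, and $\one$ is an
all-ones vector of the appropriate dimension. The set of neighbors of node $i$ in
$G$ is $\delta(i)$, and $\delta(T):=\bigcup_{i\in T}\delta(i)$. Results of
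\cite{DLZ} are numbered as in the arXiv version of August 2022.

\section{The vertex cover-based extended relaxation}
\label{sec:relax}

We begin with the construction of \cite{DLZ}.

\begin{definition}
A \emph{feasible cover partition} of $G$ is a family $\T$ of pairwise disjoint
subsets of $[n]$ whose union meets every edge of $G$, and such that
$\delta(i)=\delta(T)$ whenever $i\in T\in\T$.
\end{definition}

Fix such a family and let $t:=|\T|$. We take $t\ge1$, as is implicit in
\cite{DLZ}; the family can be empty only if there are no complementarity
constraints. For every $T\in\T$, introduce variables $q_T,\bar q_T\in\R$,
$\bm u_T,\bar{\bm u}_T\in\R^p$, and $\bm v_T,\bar{\bm v}_T\in\R^n$, subject to
\begin{gather}
A\bm u_T+B\bm v_T\le q_T\bm d,\quad
A\bar{\bm u}_T+B\bar{\bm v}_T\le \bar q_T\bm d,\quad
\bm u_T+\bar{\bm u}_T=\bm x, \label{eq:rows}\\
\bar v_{T,i}=0\ \ \forall i\in T,\qquad
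v_{T,j}=0\ \ \forall j\in\delta(T), \label{eq:zero}\\
0\le \bm v_T\le q_T\one,\qquad
0\le \bar{\bm v}_T\le \bar q_T\one, \label{eq:bounds}\\
\bm v_T+\bar{\bm v}_T=\bm y, \label{eq:vsum}\\
q_T+\bar q_T=1,\qquad q_T,\bar q_T\ge0. \label{eq:qsum}
\end{gather}
The relaxation $\E_\T(P)$ is the set of points that satisfy
\eqref{eq:rows}--\eqref{eq:qsum} for all $T\in\T$. Equations such as
\eqref{eq:zero} are handled by the following evident fact.

\begin{observation}
\label{obs:zero}
If a convex combination of nonnegative vectors, with positive weights, vanishes
in some coordinate, then each of the vectors vanishes in that coordinate.
\end{observation}

\subsection{Iterating the relaxation}

This subsection is not used in Section~\ref{sec:hull}. Its arguments are those of
Balas \cite{Balas}, on which \cite{DLZ} also relies, and we claim no novelty for
them.

Let $H_T$ and $\bar H_T$ be the sets of points $(\bm x,\bm y)$ such that $\bm y$
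vanishes on $T$ and on $\delta(T)$, respectively, and let $D_T:=H_T\cup\bar H_T$.
The edges of $G$ are exactly the pairs $\{i,j\}$ with $i\in T$ and $j\in\delta(T)$
for some $T\in\T$, so $P^\perp=P\cap\bigcap_{T\in\T}D_T$. Any polyhedron
$Q\subseteq\R^p\times[0,1]^n$ can be written in the same form as $P$. This defines
$\E_\T(Q)$ and the polyhedron $\rel_\T(Q):=\proj_{\bm x,\bm y}\E_\T(Q)$.

\begin{lemma}
\label{lem:proj}
$\rel_\T(Q)=\bigcap_{T\in\T}\conv(Q\cap D_T)$.
\end{lemma}

\begin{proof}
The systems for different $T$ share only $(\bm x,\bm y)$, so it suffices to
project one of them. A point of $Q\cap H_T$ extends to a solution with $q_T=0$ and
$(\bm u_T,\bm v_T)=0$, and symmetrically for $Q\cap\bar H_T$. Hence the projection
contains $\conv(Q\cap D_T)$. Conversely, take a solution. If $0<q_T<1$, then
$(\bm x,\bm y)$ is a convex combination of
$(\bm u_T,\bm v_T)/q_T\in Q\cap\bar H_T$ and
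$(\bar{\bm u}_T,\bar{\bm v}_T)/\bar q_T\in Q\cap H_T$. If $q_T=0$, then
$\bm y=\bar{\bm v}_T$, and adding the two inequalities in \eqref{eq:rows} shows
that $(\bm x,\bm y)\in Q\cap H_T$. The case $q_T=1$ is symmetric.
\end{proof}

Write $\rel_\T^k$ for the $k$-fold iterate of $\rel_\T$. Theorems~1 and~2 of
\cite{DLZ} are the cases $k=1$ and $Q=P$ of the next statement.

\begin{proposition}
Let $Q\subseteq\R^p\times[0,1]^n$ be a polyhedron containing $P^\perp$, let
$T_1,\dots,T_k\in\T$, and let $X_k:=Q\cap D_{T_1}\cap\dots\cap D_{T_k}$. Then
\[
\conv(P^\perp)\subseteq\rel_\T^k(Q)\subseteq\conv(X_k).
\]
\end{proposition}

\begin{proof}
The claim is trivial for $k=0$. Assume it for $k-1$. The first inclusion follows
from Lemma~\ref{lem:proj}, since $P^\perp\subseteq D_T$ for all $T\in\T$. For the
second, Lemma~\ref{lem:proj} and then Observation~\ref{obs:zero}, applied to the
$\bm y$-components, give
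$\rel_\T^k(Q)\subseteq\conv\big(\conv(X_{k-1})\cap D_{T_k}\big)
\subseteq\conv(X_k)$.
\end{proof}

\section{The convex hull in extended space}
\label{sec:hull}

We now work with points
$\bm w=(\bm y,\bm q,\bar{\bm q},\bm v,\bar{\bm v})\in\R^{n+2t+2tn}$, and every
numbered constraint is understood to hold for all $T\in\T$. The cutting-planes of
\cite{DLZ} arise from the bilinear equations
\begin{equation}
\label{eq:prod}
\bm v_T=q_T\,\bm y,\qquad \bar{\bm v}_T=\bar q_T\,\bm y.
\end{equation}
Let $f(\bm y,\bm q,\bar{\bm q})$ denote the point
$(\bm y,\bm q,\bar{\bm q},\bm v,\bar{\bm v})$ in which $\bm v$ and $\bar{\bm v}$
are given by \eqref{eq:prod}. The bilinear set and the boolean quadric polytope of
the complete bipartite graph $K_{2t,n}$ are
\begin{align*}
\S_\T&:=\{\bm w\mid \eqref{eq:zero},\eqref{eq:bounds},\eqref{eq:qsum},
\eqref{eq:prod}\},\\
\QP_{2t,n}&:=\conv\big\{f(\bm y,\bm q,\bar{\bm q})\mid
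(\bm y,\bm q,\bar{\bm q})\in\{0,1\}^{n+2t}\big\}.
\end{align*}
In the second definition $\bm q$ and $\bar{\bm q}$ vary independently.

\begin{theorem}[{\cite[Theorem~3]{DLZ}}]
\label{thm:main}
$\conv(\S_\T)=\{\bm w\in\QP_{2t,n}\mid
\eqref{eq:zero},\eqref{eq:vsum},\eqref{eq:qsum}\}$.
\end{theorem}

\begin{proof}
Let $\bm w\in\S_\T$. Constraints \eqref{eq:qsum} and \eqref{eq:prod} give
\eqref{eq:vsum}, and then \eqref{eq:bounds}--\eqref{eq:qsum} give
$(\bm y,\bm q,\bar{\bm q})\in[0,1]^{n+2t}$. Consider a random binary vector with
independent entries and mean $(\bm y,\bm q,\bar{\bm q})$. Each component of $f$ is
a variable or a product of two distinct variables, so the image of this vector
under $f$ has mean $f(\bm y,\bm q,\bar{\bm q})=\bm w$. Hence
$\bm w\in\QP_{2t,n}$. The right-hand side therefore contains $\S_\T$ and, being
convex, $\conv(\S_\T)$.

Conversely, let $\bm w$ belong to the right-hand side. Write it as a convex
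combination $\sum_k\lambda_k f(\bm y^k,\bm q^k,\bar{\bm q}^k)$ with binary
arguments and positive weights, and set
\[
\bm w^k:=f(\bm y^k,\bm q^k,\one-\bm q^k).
\]
Each $\bm w^k$ is binary and satisfies \eqref{eq:bounds}--\eqref{eq:prod}. The
points $\bm w$ and $\sum_k\lambda_k\bm w^k$ agree in $(\bm y,\bm q,\bm v)$,
because these components of $f$ do not depend on $\bar{\bm q}$. Both points
satisfy \eqref{eq:vsum} and \eqref{eq:qsum}, which determine
$(\bar{\bm q},\bar{\bm v})$ from $(\bm y,\bm q,\bm v)$. Hence
$\bm w=\sum_k\lambda_k\bm w^k$. By Observation~\ref{obs:zero}, each $\bm w^k$
inherits \eqref{eq:zero} from $\bm w$. Thus $\bm w^k\in\S_\T$ for all $k$, and
$\bm w\in\conv(\S_\T)$.
\end{proof}

It matters that \eqref{eq:zero} is checked last, since replacing $\bar{\bm q}$ by
$\one-\bm q$ in a single point need not preserve it. For example, let $G$ be the
edge $\{1,2\}$ and let $\T=\{\{1\}\}$. Then $f((1,1),0,0)$ satisfies
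\eqref{eq:zero}, while $f((1,1),0,1)$ does not. In the same example, the midpoint
of $f((1,1),0,0)$ and $f((0,0),1,1)$ satisfies \eqref{eq:zero} and
\eqref{eq:qsum} but violates \eqref{eq:vsum}. So, as remarked in \cite{DLZ},
\eqref{eq:vsum} cannot be dropped from the theorem.

Since the points $\bm w^k$ are binary, the proof also yields
\cite[Proposition~4]{DLZ}, which was a prerequisite for the original argument.

\begin{corollary}
The set $\conv(\S_\T)$ is a polytope with binary vertices.
\end{corollary}

Finally, the barred variables can be removed from the description. Let
$\QP_{t,n}$ be the convex hull of the binary points $(\bm y,\bm q,\bm v)$ with
$\bm v_T=q_T\bm y$ for all $T\in\T$. The inequalities $0\le \bm v_T\le\bm y$ are
valid for this polytope, so
\[
F:=\{(\bm y,\bm q,\bm v)\in\QP_{t,n}\mid
v_{T,i}=y_i\ \forall i\in T,\ \ v_{T,j}=0\ \forall j\in\delta(T),\ \
\forall T\in\T\}
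\]
is one of its faces.

\begin{corollary}
\label{cor:face}
The projection onto $(\bm y,\bm q,\bm v)$ maps $\conv(\S_\T)$ bijectively onto
$F$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the image lies in $F$, and the projection is injective
because of \eqref{eq:vsum} and \eqref{eq:qsum}. The affine map that appends
$\bar{\bm q}:=\one-\bm q$ and $\bar{\bm v}_T:=\bm y-\bm v_T$ sends each vertex
$(\bm y,\bm q,\bm v)$ of $\QP_{t,n}$ to $f(\bm y,\bm q,\one-\bm q)$, so it sends
$\QP_{t,n}$ into $\QP_{2t,n}$. The image of a point of $F$ also satisfies
\eqref{eq:zero}, \eqref{eq:vsum}, and \eqref{eq:qsum}, and thus lies in
$\conv(\S_\T)$ by Theorem~\ref{thm:main}. This proves surjectivity.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We gave a direct proof of the description of $\conv(\S_\T)$ found by Del Pia et
al.\ \cite{DLZ}. The proof uses no property of $G$ or $\T$, and it remains valid
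when \eqref{eq:zero} is replaced by the vanishing of any set of coordinates of
$\bm w$. By Corollary~\ref{cor:face}, once the equations of $\E_\T(P)$ are
imposed, every cutting-plane from $\conv(\S_\T)$ is implied by inequalities valid
for $\QP_{t,n}$. Separation can therefore be carried out on $K_{t,n}$ in place of
$K_{2t,n}$ with no loss of strength.

\end{document}
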